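\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}

\title{How Many Complementarity Constraints\\ Does a Knapsack Problem Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pack inequality for the \emph{complementarity knapsack problem} (CKP) can rely on arbitrarily many special ordered sets at once.
We ask how much is lost if complementarity is enforced on only $t$ of the sets, while the others are relaxed to their clique inequalities.
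For one knapsack constraint and the best choice of the sets, the worst-case factor is exactly $1+1/(1+\sqrt{t+1})^2$, and it is attained by a pack inequality.
For $r$ knapsack constraints, a choice made in advance may need exponentially many sets, but branching to depth $t\ge r$ always achieves the factor $1+r/(t+1-r)$.
The same factor holds after $t$ rounds of lift-and-project, and we prove an asymptotically matching lower bound.
Unlike for the 0-1 knapsack problem, the guarantees do not depend on the number of variables.
\end{abstract}

\section{Introduction}

This paper is about relaxations of the \emph{complementarity knapsack problem} (CKP) that retain only a few of its complementarity constraints.
We allow $r\ge1$ knapsack constraints.
The data are index sets $M=\{1,\dots,m\}$ and $N_i=\{1,\dots,n_i\}$, profits $c_{ij}\in\R_+$, weights $a_{ij}\in\R^r_+$, and a positive vector $b\in\R^r$. The problem is
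\begin{align}
\max\quad & \sum_{i\in M}\sum_{j\in N_i}c_{ij}x_{ij} \label{CKP}\tag{CKP}\\
\text{s.t.}\quad & \sum_{i\in M}\sum_{j\in N_i}a_{ij}x_{ij}\le b, \label{eq:knap}\\
& x_{ij}\cdot x_{ij'}=0,\qquad j\ne j'\in N_i,\ i\in M, \label{eq:comp}\\
& 0\le x_{ij}\le 1,\qquad j\in N_i,\ i\in M. \nonumber
\end{align}
By \eqref{eq:comp}, the variables with first index $i$ form a \emph{special ordered set of type~1} (SOS1), which we call set $i$.

The case $r=1$ goes back to Ibaraki et al.~\cite{IHTI}.
Its convex hull was studied by de Farias et al.~\cite{dFJN,dFKZ}, who obtained facets from covers, and by Del Pia, Linderoth and Zhu~\cite{DLZ}, who obtained three more families from packs.
The validity of a pack inequality rests on the complementarity of all the sets that the pack meets, and the separation algorithms in~\cite{DLZ} enumerate subsets of $M$.
This suggests a question that, to our knowledge, has not been considered.
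\begin{quote}
\emph{How much is lost if we may use the complementarity of only $t$ sets, and know of every other set only its clique inequality $\sum_{j\in N_i}x_{ij}\le1$?}
\end{quote}

For integrality constraints the answer is negative.
The 0-1 problem $\max\{\sum_i x_i\mid \sum_i x_i\le 2-\eta\}$, with $0<\eta<1$, has value $1$, and the value becomes $2-\eta$ as soon as any two variables are relaxed.
Karlin, Mathieu and Nguyen~\cite{KMN} showed that a gap close to $2$ even survives a linear number of rounds of the Sherali--Adams hierarchy.
We show that CKP behaves differently: about $r/\varepsilon$ complementarity conditions give relative accuracy $\varepsilon$, whatever the size of the instance.

Our first contribution is the exact answer for $r=1$.
For every objective there are $t$ sets whose complementarity alone bounds the optimal value within the factor
\[
\gamma_t:=1+\frac{1}{(1+\sqrt{t+1})^2},
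\]
and this is best possible for every $t\ge0$.
The worst objective is the left-hand side of a facet-defining inequality from the first family in~\cite{DLZ}.
In this sense, no valid inequality depends more heavily on many complementarity constraints than those pack inequalities do.

Our second contribution concerns general $r$.
Here the sets have to be chosen adaptively: a choice made in advance may need $2^{\Omega(r)}$ sets to improve on the factor $11/10$.
We give a branching rule that achieves the factor $1+r/(t+1-r)$ at depth $t\ge r$.
If all sets are pairs, a branch-and-bound tree with $2^{O(r/\varepsilon)}$ nodes therefore certifies accuracy $\varepsilon$.
It also follows that $t$ rounds of lift-and-project approximate the convex hull within the same factor.
With a lower bound, this determines the worst-case factor after $t$ rounds to be $1+(1+o(1))\,r/t$ as $t/r\to\infty$.

The closest earlier results are of three kinds.
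First, sequential convexification procedures for complementarity constraints are known to reach the convex hull after $m$ rounds \cite{Balas,NRT,DLZ2}. We know of no earlier rate of convergence for them.
Second, the Shapley--Folkman lemma bounds the gap of the relaxation in which all sets are convexified by a sum of about $r$ individual nonconvexities \cite{AE,UB,BT}.
Such bounds need not decrease when $t$ sets are treated exactly, because arbitrarily many sets may each have a nonconvexity comparable to the optimal value.
Third, there are approximation results for knapsack problems.
Ibaraki~\cite{Ibaraki} analyzed approximation algorithms for \eqref{CKP} with $r=1$, and a constant factor for $t=0$ should not be regarded as new.
For 0-1 knapsack problems, gap $1+\varepsilon$ is achieved by disjunctions that guess the most profitable items \cite{Bienstock,Pritchard}, by the Lasserre hierarchy~\cite{KMN}, and by branch-and-bound trees of polynomial size~\cite{EMV}.
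By the example above, none of these can be replaced by a tree of bounded depth that branches on variables.

Section~\ref{sec:prelim} fixes notation and recalls the pack inequalities.
Section~\ref{sec:one} treats one knapsack constraint, and Section~\ref{sec:many} gives the branching algorithm for several.
Section~\ref{sec:lower} contains the lower bounds for general $r$, and Section~\ref{sec:future} lists open questions.

\section{Notation, assumptions, and earlier results}
\label{sec:prelim}

Following~\cite{DLZ}, we write $ij$ for the pair $(i,j)$, which we call an \emph{item}, and we identify a one-element set with its element.
Let $d:=\sum_i n_i$, $M_0:=\{i\in M\mid n_i=1\}$ and $[k]:=\{1,\dots,k\}$.
The \emph{clique relaxation} is
\[
R:=\Big\{x\in\R^d_+ \;\Big|\; x \text{ satisfies \eqref{eq:knap}},\ \sum_{j\in N_i}x_{ij}\le1\ \ \forall i\in M\Big\}.
\]
A point \emph{violates set $i$} if at least two of its components $x_{ij}$, $j\in N_i$, are positive.
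For $T\subseteq M$, let
\[
S_T:=\{x\in R\mid x\text{ violates no set in }T\},\qquad z(T):=\max\{c^\top x\mid x\in S_T\}.
\]
Each $S_T$ is a union of faces of $R$.
The feasible set of \eqref{CKP} is $S:=S_M$, its optimal value is $z^*:=z(M)$, and $PS:=\conv(S)$.

\begin{assumption}
\label{asmp}
$a_{ij}\le b$ for every item $ij$.
\end{assumption}

This is a normalization.
If it fails for $ij$, then \eqref{eq:knap} implies an upper bound below $1$ on $x_{ij}$, and we rescale the variable before writing the clique inequality.
Section~\ref{sec:many} does not use Assumption~\ref{asmp}, and all instances that we construct satisfy it.

There are two standard ways to use complementarity adaptively.

\begin{definition}
A \emph{node} $\sigma$ is a choice of one item in each of some sets, called \emph{fixed}. The remaining sets are \emph{free}.
Let $R_\sigma$ be the face of $R$ on which all unchosen items of the fixed sets are zero.
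\emph{Branching} on a free set $i$ creates $n_i$ children, one for each choice of an item of set $i$.
A \emph{branching tree} is obtained by repeated branching from the node with no fixed set.
Its \emph{bound} is the maximum of $c^\top x$ over the union of the polytopes $R_\sigma$ of its leaves.
\end{definition}

The depth of a node is thus its number of fixed sets. A chosen variable remains continuous.

\begin{definition}
For a polytope $Q\subseteq R$, the \emph{lift-and-project closure} is $L(Q):=\bigcap_{i\in M}\conv(Q\cap S_i)$.
We let $L^0(R):=R$ and $L^t(R):=L(L^{t-1}(R))$.
\end{definition}

This is the closure of \cite{Balas,BCC} for the disjunctions \eqref{eq:comp}.
For pairs, it is the projection of the extended relaxations in \cite{NRT,DLZ2}.
Clearly $PS\subseteq L^t(R)$.
In the spirit of Goemans~\cite{Goemans}, we measure a relaxation $Q\subseteq R$ by the least $\gamma$ with $Q\subseteq\gamma\, PS$.
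Since $PS$ is down-closed in $\R^d_+$, it is described by $x\ge0$ and inequalities with nonnegative coefficients. Hence
\begin{equation}
\label{eq:polar}
Q\subseteq\gamma\, PS\quad\Longleftrightarrow\quad \max\{c^\top x\mid x\in Q\}\le\gamma z^*\ \text{ for all } c\in\R^d_+ .
\end{equation}
The next fact is standard, and we include its short proof.

\begin{lemma}
\label{lem:tree}
If a branching tree of depth at most $t$ has bound $V$, then $c^\top x\le V$ is valid for $L^t(R)$.
\end{lemma}

\begin{proof}
We show by induction on $s$ that the inequality is valid for $L^s(R)\cap R_\sigma$ whenever the subtree at $\sigma$ has height at most $s$.
This is clear for a leaf.
Otherwise the tree branches at $\sigma$ on some set $i$, and any $x\in L^s(R)\cap R_\sigma$ is a convex combination, with positive coefficients, of points of $L^{s-1}(R)\cap S_i$.
These points lie in the face $R_\sigma$. Each therefore lies in $R_{\sigma'}$ for a child $\sigma'$, and the induction hypothesis applies.
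\end{proof}

Finally, let $r=1$ and $a_{i1}\ge\dots\ge a_{in_i}$ for all $i$.
A \emph{pack} is a collection $P$ of items from distinct sets with total weight $s<b$, and $M_P$ is the collection of those sets.
It is a \emph{maximal switching pack} if $j=n_i$ for all $ij\in P$, and $s-a_{in_i}+a_{i,n_i-1}>b$ for all $i\in M_P-M_0$.

\begin{theorem}[Theorem~5 in~\cite{DLZ}]
\label{thm:DLZ}
For a pack $P$ of weight $s$, the inequality
\begin{equation}
\label{eq:pack}
\sum_{i\in M_P}\sum_{j\in N_i}a_{ij}x_{ij}+(b-s)\sum_{ij\in P,\ i\notin M_0}x_{ij}\le b+(|M_P-M_0|-1)(b-s)
\end{equation}
is valid for $PS$. It defines a facet if $P$ is a maximal switching pack and $M_P\cap M_0\neq\emptyset$.
\end{theorem}

\section{The exact factor for one knapsack constraint}
\label{sec:one}

Throughout this section $r=1$, and we scale \eqref{eq:knap} so that $b=1$.

\begin{theorem}
\label{thm:one}
For every instance with $r=1$ and every integer $t\ge0$, there is $T\subseteq M$ with $|T|\le t$ and $z(T)\le\gamma_t z^*$.
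For every $t$, there is an instance in which $z(T)\ge\gamma_t z^*>0$ for all $T$ with $|T|\le t$.
\end{theorem}

\subsection{Relaxing a single set}

Let $\Delta_i:=z(M-i)-z^*\ge0$ be the gain from relaxing set $i$ alone.

\begin{lemma}
\label{lem:vertex}
A vertex of $R$ violates at most one set.
If it violates set $i$, then exactly two variables of set $i$ are positive, their sum is $1$, and their weights differ.
Consequently, $z(T)=z^*+\max_{i\notin T}\Delta_i$ for every $T\ne M$.
\end{lemma}

\begin{proof}
The polytope $R$ is a product of simplices intersected with a halfspace.
So a vertex of $R$ is either a vertex of the product, or the only point in which some edge of the product meets the bounding hyperplane.
An edge of the product consists of an edge of one simplex and a vertex of each of the others.
This proves the first two statements, which are classical.
The value $z(T)$ is attained at a vertex of $R$ lying in $S_T$, and this vertex lies in $S_{M-i}$ for some $i\notin T$.
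Conversely, $S_{M-i}\subseteq S_T$ for all $i\notin T$.
\end{proof}

For each $i$ with $\Delta_i>0$, we fix a maximizer $x^i$ of $c^\top x$ over $S_{M-i}$ for which the weight $w_i:=\sum_j a_{ij}x^i_{ij}$ is as small as possible.
Since $S_{M-i}$ is a union of faces of $R$, we may take $x^i$ to be a vertex of $R$.
It violates set $i$. By Lemma~\ref{lem:vertex}, it mixes a \emph{light} item of weight $\ell_i$ and a \emph{heavy} item of weight $h_i$, where $\ell_i<w_i<h_i\le 1$.
Define $\lambda_i$ and $\mu_i$ so that these items have profits $\mu_i+\lambda_i\ell_i$ and $\mu_i+\lambda_ih_i$, and let $u_i:=w_i-\ell_i$.

A \emph{load} of set $i$ is a pair $(v,p)=\theta\,(a_{ij},c_{ij})$ with $j\in N_i$ and $\theta\in[0,1]$. We call $v$ its weight and $p$ its profit.
Loads of distinct sets with total weight at most $1$ define a point of $S$.

\begin{lemma}
\label{lem:local}
If $\Delta_i>0$, then
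\begin{enumerate}
\item[(a)] $\Delta_i\le\lambda_iu_i$, and in particular $\lambda_i>0$;
\item[(b)] $\Delta_i\le\mu_i(1-w_i/h_i)$, and in particular $\mu_i>0$;
\item[(c)] every load $(v,p)$ of set $i$ satisfies $p\le\mu_i+\lambda_iv$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $x^i$, set $i$ has profit $\mu_i+\lambda_iw_i$.
We obtain a point of $S$ if we replace the two items by the light item at level $1$, or by the heavy item at level $w_i/h_i$.
The losses are $\lambda_iu_i$ and $\mu_i(1-w_i/h_i)$, and each must be at least $\Delta_i$.
This gives (a) and (b).

Suppose that (c) fails for $(v,p)$.
As $\ell_i<w_i<h_i$, some convex combination of $(v,p)$, the light item and the heavy item has weight $w_i$ and profit larger than $\mu_i+\lambda_iw_i$.
This contradicts the optimality of $x^i$.
\end{proof}

\subsection{Few sets have a large gain}

The next lemma is the main step. From $k$ sets with a large gain, it builds one feasible point to which all of them contribute.

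\begin{lemma}
\label{lem:count}
Let $\varepsilon>0$, and let $K\subseteq M$ consist of $k\ge1$ sets with $\Delta_i\ge\varepsilon$. Then $z^*\ge(1+\sqrt k)^2\varepsilon$.
\end{lemma}

\begin{proof}
For $i\in K$, let $g_i:=\lambda_ih_i\le\lambda_i$.
The heavy item has profit $H_i:=\mu_i+g_i$, and profit per unit weight $\rho_i:=H_i/h_i$.
Lemma~\ref{lem:local}(a) gives $\varepsilon/g_i\le u_i/h_i<1$, and then (b) gives
\begin{equation}
\label{eq:mu}
\varepsilon\le\mu_i\Big(1-\frac{\varepsilon}{g_i}-\frac{\ell_i}{h_i}\Big).
\end{equation}
Let $\varphi(y):=y^2/(y-\varepsilon)$ for $y>\varepsilon$. This function is minimized at $2\varepsilon$ and increases on $[2\varepsilon,\infty)$.
From \eqref{eq:mu} we get $\mu_i\ge\varepsilon g_i/(g_i-\varepsilon)$. Since $y/(y-\varepsilon)$ is decreasing, it follows that
\begin{equation}
\label{eq:heavy}
H_i\ge\varphi(g_i),\qquad \rho_i\ge\lambda_i\,\frac{g_i}{g_i-\varepsilon}\ge\varphi(\lambda_i).
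\end{equation}
Choose $i^*\in K$ with $\lambda_{i^*}$ minimum, write $\lambda:=\lambda_{i^*}$ and $u:=u_{i^*}$, and set
\[
G:=\max\Big\{2\varepsilon,\ \min\big\{\lambda,\ \max_{i\in K}g_i\big\}\Big\},\qquad \kappa:=\frac{G}{G-\varepsilon}>1 .
\]
Note that $\varphi(G)=\kappa G=G+\kappa\varepsilon$ and $g_{i^*}\le G$.

\smallskip\noindent
\textbf{Step 1: the heavy items.} We claim that
\begin{equation}
\label{eq:rho}
\rho_i\ge\kappa\max\{\lambda,G\}\qquad\text{for all } i\in K.
\end{equation}
If $G\ge\lambda$, then $G=\max\{2\varepsilon,\lambda\}$, and so $\rho_i\ge\varphi(\lambda_i)\ge\varphi(G)=\kappa G$.
If $G<\lambda$, then $g_i\le G$ for all $i\in K$, and \eqref{eq:heavy} gives $\rho_i\ge\kappa\lambda$.
This proves \eqref{eq:rho}.

By \eqref{eq:heavy}, we also have $H_i\ge\kappa G$ whenever $g_i\ge G$ or $G=2\varepsilon$.
If $G>2\varepsilon$, then $\max_{i\in K} g_i\ge G$. So in all cases some $i'\in K$ has $H_{i'}\ge\kappa G$.

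\smallskip\noindent
\textbf{Step 2: one load for each set.}
Call a load $(v,p)$ \emph{good} if $p\ge\kappa\varepsilon+\kappa Gv$, and \emph{rich} if $p\ge\kappa G$.
If $g_i\le G$, then the light item of set $i$ is a good load.
Indeed, \eqref{eq:mu} then gives $\mu_i\ge\kappa\varepsilon+\kappa\mu_i\ell_i/h_i$, and hence
\[
\mu_i+\lambda_i\ell_i\ge\kappa\varepsilon+\rho_i\ell_i\ge\kappa\varepsilon+\kappa G\ell_i .
\]
In particular, set $i^*$ has a good load of weight less than $w_{i^*}$.

Now let $i\in K-i^*$, and let $(v,p)$ be the load of set $i$ in the point $x^{i^*}$.
We show that set $i$ has a good or rich load of weight at most $v$.

\smallskip\noindent
\textbf{Case 1:} $h_i\le v$.
If $g_i\le G$, the light item is good. Otherwise the heavy item is rich.

\smallskip\noindent
\textbf{Case 2:} $v+u\le h_i$.
Modify $x^{i^*}$ so that set $i^*$ uses only its light item, at level $1$, and set $i$ uses only its heavy item, with weight $v+u$.
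The result is in $S$, so its profit is smaller by at least $\varepsilon$. That is, $\lambda u+p-\rho_i(v+u)\ge\varepsilon$.
Using \eqref{eq:rho} and $\lambda u\ge\varepsilon$, we get
\[
p\ge\varepsilon+(\rho_i-\lambda)u+\rho_iv\ge\varepsilon+(\kappa-1)\lambda u+\kappa Gv\ge\kappa\varepsilon+\kappa Gv .
\]
So $(v,p)$ itself is good.

\smallskip\noindent
\textbf{Case 3:} $v<h_i<v+u$.
Modify $x^{i^*}$ so that set $i$ uses its heavy item at level $1$, and change the mixture of the two items of set $i^*$ so that its weight drops by $h_i-v$.
The result is in $S_{M-i^*}$. By the minimality of $w_{i^*}$, it is not optimal. Hence
\[
p>H_i-\lambda(h_i-v)\ge H_i-\lambda_i(h_i-v)=\mu_i+\lambda_iv,
\]
which contradicts Lemma~\ref{lem:local}(c). So this case does not occur.

\smallskip\noindent
\textbf{Step 3: a feasible point.}
The $k$ loads from Step~2 have total weight at most $1$, and each has profit at least $\kappa\varepsilon$.
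If one of them is rich, then
\begin{equation}
\label{eq:final}
z^*\ge\kappa G+(k-1)\kappa\varepsilon .
\end{equation}
Otherwise all of them are good.
Let $y$ be the total weight of the loads of the sets in $K-i'$. Their total profit is at least $(k-1)\kappa\varepsilon+\kappa Gy$.
Add to them the heavy item of set $i'$ with weight $\min\{h_{i'},1-y\}$.
Its profit is $\min\{H_{i'},\rho_{i'}(1-y)\}\ge\kappa G(1-y)$, so \eqref{eq:final} holds again.
Finally, write $G=(1+s)\varepsilon$ with $s>0$. Then \eqref{eq:final} reads
\[
z^*\ge G+k\kappa\varepsilon=\Big(1+k+s+\frac ks\Big)\varepsilon\ge(1+\sqrt k)^2\varepsilon. \qedhere
\]
\end{proof}

The following example shows that Lemma~\ref{lem:count} is tight for every $k$.

\begin{example}
\label{ex:tight}
Let $\theta:=1/(1+\sqrt k)$. Take $k$ pairs and one singleton, with knapsack constraint
\[
\sum_{i=1}^k(x_{i1}+0\cdot x_{i2})+(1-\theta)x_{k+1,1}\le1 .
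\]
The items $(i,2)$, $i\in[k]$, and $(k+1,1)$ form a maximal switching pack of weight $1-\theta$.
By Theorem~\ref{thm:DLZ}, the inequality
\[
\sum_{i=1}^k(x_{i1}+\theta x_{i2})+(1-\theta)x_{k+1,1}\le1+(k-1)\theta
\]
defines a facet of $PS$. Let $c^\top x$ be its left-hand side, so that $z^*=1+(k-1)\theta$.
For $i\in[k]$, start from the pack and set $x_{i1}=\theta$ and $x_{i2}=1-\theta$.
This point is in $S_{M-i}$ and has profit $z^*+\theta(1-\theta)$. Therefore
\[
\frac{z^*}{\Delta_i}\le\frac1\theta+\frac{k}{1-\theta}=(1+\sqrt k)^2\qquad\text{for all } i\in[k].
\]
$\hfill\diamond$
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $m\le t$, take $T=M$. Otherwise let $T$ consist of $t$ sets with the largest gains, and let $\varepsilon$ be the largest remaining gain.
Then $z(T)=z^*+\varepsilon$ by Lemma~\ref{lem:vertex}, and $\varepsilon\le(\gamma_t-1)z^*$ by Lemma~\ref{lem:count} with $k=t+1$.
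In Example~\ref{ex:tight} with $k=t+1$, every $T$ with $|T|\le t$ misses one of the pairs, so $z(T)\ge\gamma_tz^*$.
\end{proof}

\subsection{Consequences for separation}

The best $T$ can be found without knowing $z^*$.
Start with $T=\emptyset$, compute a vertex of $R$ in $S_T$ that attains $z(T)$, add to $T$ the set that it violates, and repeat.
If no set is violated, the vertex solves \eqref{CKP}.
By Lemma~\ref{lem:vertex}, the sets are added in order of nonincreasing gain.
So this constraint generation procedure holds an optimal $T$ after every round, and after $t$ rounds its bound is at most $\gamma_tz^*$.

Theorem~\ref{thm:one} also bounds what is lost by separating only those cuts that use few sets.

\begin{corollary}
\label{cor:sep}
Let $r=1$ and $PS_t:=\bigcap_{|T|\le t}\conv(S_T)$. Then $PS\subseteq PS_t\subseteq\gamma_t\,PS$.
For fixed $t$ and rational data, given a point $x^*$, one can in polynomial time either find a valid inequality for $PS$ that $x^*$ violates, or certify that $\alpha^\top x^*\le\gamma_t\beta$ for every inequality $\alpha^\top x\le\beta$ valid for $PS$.
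\end{corollary}

\begin{proof}
The inclusions follow from Theorem~\ref{thm:one} and \eqref{eq:polar}.
There are at most $(m+1)^t$ choices of $T$, and each $S_T$ is a union of at most $d^t$ faces of $R$.
So separation over $PS_t$ reduces to polynomially many linear programs of polynomial size, by the extended formulation of Balas~\cite{Balas} for the convex hull of a union of polytopes.
\end{proof}

For instance, $\gamma_0=5/4$, $\gamma_1=4-2\sqrt2<1.172$ and $\gamma_3=10/9$.

\section{A branching algorithm for several knapsack constraints}
\label{sec:many}

We now let $r$ be arbitrary.

\begin{theorem}
\label{thm:many}
Let $t\ge r$ and $\gamma:=1+r/(t+1-r)$.
Every instance of \eqref{CKP} has a branching tree of depth at most $t$ and bound at most $\gamma z^*$.
Moreover, $L^t(R)\subseteq\gamma\, PS$.
\end{theorem}

Let $\pi_i(x):=\sum_{j\in N_i}c_{ij}x_{ij}$ be the profit of set $i$ at $x$.
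The proof has two parts: a rounding lemma for points whose violated sets have small profit, and a branching rule for nodes that contain no such point of high value.
In the rounding lemma the coefficients $c_{ij}$ may be arbitrarily large, so it is not enough to pass to a vertex of $R$.
We use iterative relaxation instead (see~\cite{LRS}).

\begin{lemma}
\label{lem:round}
Let $\delta>0$, and let $\bar x\in R$ satisfy $\pi_i(\bar x)\le\delta$ for every set $i$ that it violates.
Then there is $x\in S$ with $c^\top x\ge c^\top\bar x-r\delta$. It can be found by solving at most $d+1$ linear programs.
\end{lemma}

\begin{proof}
Call an item $ij$ \emph{large} if $c_{ij}>\delta$.
Call $x\in R$ \emph{admissible} if $\pi_i(x)\le\delta$ for every set $i$ with at least two large items in $\supp(x)$.
The point $\bar x$ is admissible.

Given an admissible point with support $J$, let $D$ consist of the sets with at least two large items in $J$.
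Let $y$ be a vertex that maximizes $c^\top x$ over
\[
\{x\in R\mid \supp(x)\subseteq J,\ \pi_i(x)\le\delta\ \ \forall i\in D\}.
\]
This polytope contains the given point, and all its points are admissible.
If $\supp(y)\ne J$, we repeat the step from $y$.
Starting from $\bar x$, after at most $d+1$ steps we have $\supp(y)=J$ and $c^\top y\ge c^\top\bar x$.

Let $s_i$ be the number of items of set $i$ in $J$.
Let $q_i$ be the number of constraints that are tight at $y$ among the clique inequality of set $i$ and, if $i\in D$, the inequality $\pi_i(x)\le\delta$.
Since $y$ is a vertex whose components in $J$ are all positive, $|J|\le r+\sum_iq_i$. That is, $\sum_i(s_i-q_i)\le r$.

We claim that $q_i\le s_i$ for all $i$, with strict inequality if $s_i\ge2$.
This is clear if $i\notin D$ or $s_i\ge3$.
If $i\in D$ and $s_i=2$, then both items are large. In this case $\pi_i(y)\le\delta$ forces $\sum_jy_{ij}<1$, so $q_i\le1$.

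It follows that $y$ violates at most $r$ sets.
For each violated set in $D$, we put all its variables to zero. For each violated set outside $D$, we put to zero the variables of its items that are not large.
In either case we lose at most $\delta$, and at most one positive variable remains in the set.
\end{proof}

Algorithm~\ref{alg} tests a target value $V$.
At a node where Lemma~\ref{lem:round} cannot be applied, every point of value $V$ draws profit more than $\delta$ from some free set.
Different points may do so from different sets, so branching on such a set need not make progress.
We therefore accumulate dual multipliers along each path, and branch on a set only when its total reaches $1$.
This device is borrowed from primal-dual algorithms for covering problems, such as~\cite{BYE}.

\begin{algorithm}[ht]
\caption{Branching with accumulated multipliers}
\label{alg}
\hspace*{\algorithmicindent}\textbf{Input:} An instance of \eqref{CKP}, an integer $t\ge r$, and a target $V>0$.\\
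\hspace*{\algorithmicindent}\textbf{Output:} A point of $S$, or a branching tree.
\begin{algorithmic}[1]
\State Set $\delta:=V/(t+1)$, and create the root with the vector $W:=0\in\R^M$.
\While{there is an unprocessed node $\sigma$, with vector $W$,}
  \State Let $F$ index the free sets of $\sigma$, and let $X_\sigma:=\{x\in R_\sigma\mid c^\top x=V\}$.
  \If{$X_\sigma=\emptyset$}
    \State Declare $\sigma$ a leaf.
  \ElsIf{some $\bar x\in X_\sigma$ has $\pi_i(\bar x)\le\delta$ for all $i\in F$}
    \State \Return the point obtained from $\bar x$ by Lemma~\ref{lem:round}. \label{line:round}
  \Else
    \State Find $\omega\in\R^F_+$ with $\sum_{i\in F}\omega_i(\pi_i(x)-\delta)>0$ for all $x\in X_\sigma$. \label{line:dual}
    \State Set $\alpha:=\min\{(1-W_i)/\omega_i\mid \omega_i>0\}$, attained at $i^*$.
    \State Set $W':=W+\alpha\omega$, where $\omega$ is extended by zeros.
    \State Branch on set $i^*$, and give each child the vector $W'$.
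  \EndIf
\EndWhile
\State \Return the tree.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:alg}
Algorithm~\ref{alg} is well defined and creates no node of depth larger than $t$.
It returns either $x\in S$ with $c^\top x\ge V/\gamma$, or a branching tree with bound less than $V$.
\end{lemma}

\begin{proof}
At line~\ref{line:dual}, $F$ and $X_\sigma$ are nonempty, and $\max_{i\in F}(\pi_i(x)-\delta)$ is positive on the polytope $X_\sigma$.
By the minimax theorem, there is a probability vector $\omega$ as required. It can be computed by linear programming.

By induction, the vectors $W$ and $W'$ lie in $[0,1]^M$, and $W_i=1$ for every fixed set $i$.
We claim that whenever the algorithm branches at a node $\sigma$,
\begin{equation}
\label{eq:inv}
\sum_{i\in M}W'_i\,(\pi_i(x)-\delta)>0\qquad\text{for all } x\in X_\sigma .
\end{equation}
At the root, $W'=\alpha\omega$ with $\alpha>0$, so \eqref{eq:inv} holds.
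At any other node, $X_\sigma$ is contained in the corresponding polytope of the parent, so \eqref{eq:inv} holds with $W$ in place of $W'$.
Adding $\alpha\ge0$ times the inequality in line~\ref{line:dual} proves the claim.

Suppose that the algorithm branches at a node $\sigma$ of depth $s$, and take $x\in X_\sigma$.
The vector $W'$ equals $1$ on the $s$ fixed sets and on $i^*$. By \eqref{eq:inv},
\[
(t+1)\delta=V=\sum_{i\in M}\pi_i(x)\ge\sum_{i\in M}W'_i\,\pi_i(x)>\delta\sum_{i\in M}W'_i\ge(s+1)\delta .
\]
Hence $s<t$, which proves the bound on the depth.

The point $\bar x$ in line~\ref{line:round} violates only free sets. So Lemma~\ref{lem:round} applies, and gives profit at least $V-r\delta=V/\gamma$.
At a leaf, $R_\sigma$ is convex, contains $0$, and contains no point of value $V$. Therefore $c^\top x<V$ on $R_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
For every $V>\gamma z^*$, Lemma~\ref{lem:alg} yields a tree of depth at most $t$ and bound less than $V$.
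There are finitely many branching trees, so one of depth at most $t$ has bound at most $\gamma z^*$.
The second statement follows from Lemma~\ref{lem:tree} and \eqref{eq:polar}.
\end{proof}

In particular, depth $t=\lceil r/\varepsilon\rceil+r-1$ gives the factor $1+\varepsilon$, and the tree has at most $(\max_in_i)^t$ leaves regardless of $m$.
The nonnegativity of the weights is essential.
The single additional constraint $\sum_{ij}x_{ij}\ge m$ forces every feasible point to be binary, and the 0-1 knapsack problem becomes a special case.

\section{Lower bounds for several knapsack constraints}
\label{sec:lower}

\subsection{The rate of convergence}

We first show that Theorem~\ref{thm:many} is asymptotically tight, including its leading constant.
By Lemma~\ref{lem:tree}, it suffices to prove this for the closure.

\begin{theorem}
\label{thm:lower}
For all $t\ge r\ge1$, there is an instance with $r$ knapsack constraints and
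\[
\frac{\max\{c^\top x\mid x\in L^t(R)\}}{z^*}\ \ge\ 1+\frac rt\cdot\max\Big\{\frac19,\ 1-3\Big(\frac rt\Big)^{1/3}\Big\}.
\]
\end{theorem}

\begin{proof}
We extend Example~\ref{ex:tight}.
Let $\theta\in(0,1)$, let $n>t$ be an integer, and suppose that $\tau:=\theta/(n-t)$ satisfies $r\tau\le1$.
All capacities are $1$, and $e_k$ denotes the $k$th unit vector of $\R^r$.
Each set $i\in[n]$ has a variable $x_{i0}$ of weight $0$ and profit $\theta$, and for each row $k\in[r]$ a variable $x_{ik}$ of weight $e_k$ and profit $1$.
For each row $k$ there is also a singleton set, whose variable $y_k$ has weight $(1-\theta)e_k$ and profit $1-\theta$.
The objective value of a point is thus its total used capacity plus $\theta\sum_ix_{i0}$.

Consider a point of $S$ in which exactly $q$ rows $k$ have $x_{ik}>0$ for some $i$.
At least $q$ sets have $x_{i0}=0$, so its profit is at most $q+(r-q)(1-\theta)+(n-q)\theta$. Hence
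\[
z^*\le Z:=n\theta+r(1-\theta).
\]

For $0\le s\le t$, let $f_s:=1/(1+s\tau)$.
A \emph{point of order $s$} is specified by $U\subseteq[n]$ with $|U|=n-t+s$, a collection $K\subseteq[r]$ of \emph{open} rows, and an injection $\psi:[r]-K\to[n]-U$. Its components are
\[
y_k=f_s\ \text{ and }\ x_{ik}=\tau f_s\quad(k\in K,\ i\in U),\qquad x_{\psi(k),k}=1\quad(k\in[r]-K),
\]
together with $x_{i0}=1-\sum_{k\in[r]}x_{ik}$ for all $i\in[n]$. All other components are zero.
Such a point is in $R$: we have $x_{i0}\ge0$ because $r\tau\le1$, and an open row uses capacity $((n-t+s)\tau+1-\theta)f_s=1$.
It violates no set outside $U$.

We show by induction that every point of order $s$ is in $L^s(R)$.
Let $s\ge1$, consider the point given by $(U,K,\psi)$, and pick any $i\in U$.
Form the following convex combination of points of order $s-1$.
For each $k\in K$, give coefficient $\tau f_s$ to the point specified by $U-i$, $K-k$, and the extension of $\psi$ that maps $k$ to $i$.
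Give the remaining coefficient $1-|K|\tau f_s$ to the point specified by $(U-i,K,\psi)$.
Each row $k\in K$ stays open with total coefficient $1-\tau f_s=f_s/f_{s-1}$, and is otherwise filled by $x_{ik}$.
So the combination equals the given point.
Its terms are in $L^{s-1}(R)$, and they violate neither set $i$ nor any set outside $U$.
Since $i\in U$ was arbitrary, the given point is in $L^s(R)$.

The point of order $t$ with $U=[n]$ and $K=[r]$ has $\sum_ix_{ik}=1-(1-\theta)f_t$ in each row $k$.
Its profit is therefore
\[
r+\theta\big(n-r+r(1-\theta)f_t\big)=Z+r\theta(1-\theta)f_t .
\]
So the ratio in the statement is at least
\begin{equation}
\label{eq:ratio}
1+\frac{r(1-\theta)}{(1+t\tau)\,(n+r/\theta-r)} .
\end{equation}
For $\theta=1/2$ and $n=2t$, we have $r\tau\le t\tau=1/2$, and \eqref{eq:ratio} is at least $1+r/(9t)$.
For the other bound we may assume that $\eta:=(r/t)^{1/3}<1$. Take $\theta=\eta^2$ and $n=t+\lceil\eta t\rceil$.
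Then $r\tau\le t\tau\le\eta$ and $r/\theta=\eta t$, so $n+r/\theta-r\le(1+2\eta)t$.
Hence \eqref{eq:ratio} is at least
\[
1+\frac rt\cdot\frac{1-\eta}{1+2\eta}\ \ge\ 1+\frac rt\,(1-3\eta). \qedhere
\]
\end{proof}

Theorems~\ref{thm:many} and~\ref{thm:lower} together give the following.

\begin{corollary}
The least $\gamma$ such that $L^t(R)\subseteq\gamma\,PS$ for all instances with $r$ knapsack constraints is $1+(1+o(1))\,r/t$ as $t/r\to\infty$, uniformly in $r$.
\end{corollary}

\subsection{The need for adaptivity}

For $r=1$, Theorem~\ref{thm:one} chooses the $t$ sets in advance.
For large $r$ this can be exponentially worse than choosing them along each branch.

\begin{theorem}
\label{thm:static}
For every $n\ge1$, there is an instance with $r=2n+2$ in which $z(T)\ge\frac{11}{10}z^*>0$ for all $T$ with $|T|<e^{n/8}$.
\end{theorem}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $n/4$ in $\{0,1\}^n$ has at most $2^ne^{-n/8}$ points.
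So the greedy Gilbert--Varshamov construction gives $C\subseteq\{0,1\}^n$ with $|C|\ge e^{n/8}$ and all pairwise distances at least $n/4$.

The rows are named $A$, $B$, and $(k,0),(k,1)$ for $k\in[n]$, and all capacities are $1$.
One set, the \emph{selector}, has an item for each $s\in C$.
This item has profit $9$, weight $1/2$ in rows $A$ and $B$, and weight $1$ in the rows $(k,1-s_k)$, $k\in[n]$.
In addition, there is a pair for each $s\in C$.
Both of its items have profit $2$ and weight $1$ in the rows $(k,s_k)$, $k\in[n]$.
The first also has weight $1$ in row $A$, and the second has weight $1$ in row $B$.
All other weights are zero.

Consider a point of $S$. Its selector uses some item $s$ at level $1-y$, where $y\in[0,1]$.
Each of the $n$ rows $(k,1-s_k)$ has residual capacity $y$, and every item of a pair $s'\ne s$ appears in at least $n/4$ of these rows.
So the variables of all pairs $s'\neq s$ sum to at most $4y$.
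Pair $s$ uses at most one item, and row $A$ or $B$ limits its level to $(1+y)/2$.
The profit is therefore at most $9(1-y)+8y+(1+y)=10$, which shows that $z^*\le10$.

If $|T|<|C|$, then $T$ misses some pair $s$.
Take selector item $s$ at level $1$, and both items of pair $s$ at level $1/2$.
This point is in $S_T$ and has profit $11$.
\end{proof}

By comparison, Theorem~\ref{thm:many} gives a factor below $11/10$ at depth $11r$.

\section{Future directions}
\label{sec:future}

Theorem~\ref{thm:one} is exact for the best single choice of $T$, but the closures can be stronger, and we know their worst case only asymptotically.
It would be interesting to find the exact factor of $L(R)$ for $r=1$, and that of the closure of all cover and pack inequalities of \cite{dFKZ,DLZ}.
The instances in Theorem~\ref{thm:lower} have sets of size $r+1$, and we do not know whether the closure converges faster, as a function of $r$, when all sets are pairs.
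On the computational side, the accumulated multipliers of Algorithm~\ref{alg} define a branching rule that could be compared with the usual rules for SOS1 constraints.

\end{document}
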